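\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Risk}{\mathcal{R}}

\begin{document}

\title{A Short Proof of Asymptotic Optimality\\ in Experimental Design for Policy Choice}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Higbee (2026) proposes a plug-in method for designing the second wave of an
experiment and then choosing a constrained policy. His main theorem says that
the method attains the smallest limiting Bayes regret as the sample size, and
then the radius $K$ of a local prior, grow large. We give a short proof of this
theorem and of the accompanying lower bound. The main step is a reflection
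argument that compares the flat-prior rule with every other rule, one
first-wave estimate at a time, without computing the Bayes rule for the
truncated prior. The proof uses slightly weaker assumptions and shows that the
optimality gap is $O(1/K)$. This rate cannot be improved.
\end{abstract}

\section{Introduction}

An experiment that is run in order to choose a policy should be judged by the
policy that comes out of it. \citet{higbee} studies this problem for a decision
maker who has seen one wave of data, designs a second wave, and then chooses a
policy subject to constraints. He replaces the data by Gaussian signals and
welfare by a quadratic function, with both approximations estimated from the
first wave. His main result, Theorem~3 of that paper, is that the resulting
method is asymptotically optimal in Bayes regret.

The original proof goes through a representation theorem, a lower bound, four
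propositions, and ten lemmas. One reason for its length is a mismatch between
the method and its benchmark. The method acts as if the prior on the local
parameter were flat, while the benchmark is the Bayes regret under a uniform
prior on a ball of radius $K$. Higbee shows that the two Bayes problems merge
as $K$ grows. This takes mean-square convergence of posterior means,
total-variation convergence of posterior and predictive laws, and a martingale
centering of the value function by its derivative.

This paper proves the theorem without studying the truncated posterior.
Fix the first-wave estimate $a$, let $m$ be the estimate from both waves, and
let $h$ be the local parameter. Consider the event that $\|m-a\|+\|h-m\|$ is
smaller than the distance from $a$ to the boundary of the ball. On this event
$h$ lies in the ball exactly when $a$ does, so the truncation has no effect.
The event is also unchanged when $h$ is reflected through $m$. Since
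differences in limiting regret are affine in $h$, the flat-prior policy is
exactly optimal on it. The complementary event matters only when $a$ is near
the boundary, and such values of $a$ make up a fraction $O(1/K)$ of the ball.

Two lemmas then connect the Gaussian problem to the finite-sample one. The
first is a single expansion that covers both the true and the estimated policy
problem. The second finds the limit of an adaptive experiment by conditioning
on the first wave, so it needs no convergence of stochastic processes. It lets
policies escape to infinity, so we need not show that Bayes policies exist or
are tight.

We obtain Higbee's Theorems~2 and~3 in full, including nonlinear and weakly
binding constraints, continuous treatments, singular second-wave information,
and ties between designs. We also obtain the rate $1/K$, and we do not use his
assumption that the log-likelihood ratio is stochastically equicontinuous.

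\subsection{Related Literature}

The model, the method, and the optimality statement are due to \citet{higbee},
whose proof is the only earlier one we know. We use none of his results without
proof.

Approximating a flat prior by uniform priors on large sets is a classical
device \citep{girshick,kiefer}. The closest precedent for our main step is the
proof of the local asymptotic minimax theorem of \citet{hajek} given by
\citet[Section II.12]{ih}. It discards a boundary layer of a large cube and
applies the inequality of \citet{anderson} on a symmetric region. That argument
concerns a fixed design and a loss that depends only on the estimation error.
Here the constraints destroy translation invariance, and the best design varies
with the first-wave estimate. We therefore compare rules separately at each
value of that estimate, and use the affine form of regret differences in place
of Anderson's inequality.

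Our two lemmas are streamlined versions of known arguments.
Lemma~\ref{lem:program} is a second-order sensitivity result of the kind
developed by \citet{shapiro} and \citet{bonnans}, and it follows the
lower-bound and recovery-sequence pattern that Higbee also uses.
Lemma~\ref{lem:limit} contains Higbee's representation theorem, which extends
that of \citet{hirano}. Its likelihood expansion is the textbook one
\citep[Theorem 7.2]{vdv}, and we take from Higbee the observation that
nonnegativity of densities gives the Lindeberg condition. Related Gaussian
approximations for batched experiments are developed by \citet{che23} and
\citet{che24}.

\subsection{Outline}

Sections~\ref{sec:environment} and~\ref{sec:method} recall the decision problem
and the method. Section~\ref{sec:optimality} states the assumptions and
results. Section~\ref{sec:example} shows that the rate is sharp. The appendices
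contain the complete proofs.

\section{Environment and decision problem}
\label{sec:environment}

\subsection{Welfare and regret}

A policy $\pi$ lies in $\Pi=\{\pi\in\R^k: g_j(\pi)\le 0,\ j=1,\dots,p\}$.
It yields welfare $W(\pi,\theta)$, where $\theta$ lies in an open set
$\Theta\subseteq\R^\ell$ and has prior density $q$. Its regret is
\[
R(\pi,\theta)=\sup_{\tilde\pi\in\Pi}W(\tilde\pi,\theta)-W(\pi,\theta).
\]

\subsection{The two waves}

Unit $i\le n$ has fixed covariates $x_i$. It receives a treatment $z_i$ whose
law depends on $x_i$ and on a design, and it produces an outcome $y_i$ with
density $p_\theta(y\mid z_i,x_i)$ with respect to a measure $\mu$. The first
$n_1$ units are assigned by a fixed design and yield data $\mathcal D_{1,n}$.
The other $n_2=n-n_1$ units are assigned by a design $\delta_n\in\Delta$, which
may depend on $\mathcal D_{1,n}$ and on an independent uniform variable $U$.
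The policy may depend on both waves and on $U$. All rules are measurable.

\section{The plug-in method}
\label{sec:method}

Let $\hat\theta_{1,n}$ be the first-wave maximum likelihood estimator, and let
$\hat\pi_{1,n}$ maximize $W(\cdot,\hat\theta_{1,n})$ on $\Pi$. Let $\hat D_n$,
$\hat B_n$, $\hat H_n$ be the values of $-\nabla_\pi W$,
$-\nabla^2_{\pi\theta}W$, $-\nabla^2_{\pi\pi}W$ at
$(\hat\pi_{1,n},\hat\theta_{1,n})$. The estimated objective and its value are
\begin{align*}
\hat R_n(\pi,\theta)&=(\pi-\hat\pi_{1,n})'\big[\hat D_n+\hat B_n(\theta-\hat\theta_{1,n})\big]
+\tfrac12(\pi-\hat\pi_{1,n})'\hat H_n(\pi-\hat\pi_{1,n}),\\
\hat V_n(\theta)&=\min_{\pi\in\Pi}\hat R_n(\pi,\theta).
\end{align*}
(Higbee writes these as functions of $\beta=\hat B_n\theta$.)

Let $\hat\psi_i$ be the score of unit $i$ evaluated at $\hat\theta_{1,n}$. Put
\[
\hat I_{1,n}=\frac1n\sum_{i\le n_1}\hat\psi_i\hat\psi_i',
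\qquad
\hat I_{2,n}(d)=\frac1n\sum_{i>n_1}\E_{\hat\theta_{1,n},d}[\hat\psi_i\hat\psi_i'],
\]
where the expectation is taken under the fitted model and design $d$. Put
$\hat J_n(d)=\hat I_{1,n}+\hat I_{2,n}(d)$ and
$\hat\Sigma_n(d)=\hat I_{1,n}^{-1}-\hat J_n(d)^{-1}$. With $\xi\sim N(0,I_{\ell\times\ell})$,
the method selects the design
\[
\hat\delta_n\in\arg\min_{d\in\Delta}\
\E_\xi\,\hat V_n\big(\hat\theta_{1,n}+n^{-1/2}\hat\Sigma_n(d)^{1/2}\xi\big).
\]
After the second wave it forms the one-step estimator and the policy
\[
\hat\theta_n=\hat\theta_{1,n}+\hat J_n(\hat\delta_n)^{-1}\frac1n\sum_{i>n_1}\hat\psi_i,
\qquad
\hat\pi_n\in\arg\min_{\pi\in\Pi}\hat R_n(\pi,\hat\theta_n).
\]
On the event of vanishing probability where the estimated problem is not well
posed, any feasible choice may be used.

\section{Asymptotic optimality}
\label{sec:optimality}

\subsection{Local framework and assumptions}

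Fix a reference parameter $\theta_0$ with optimal policy $\pi_0$. We write
$\theta=\theta_0+h/\sqrt n$ and $\pi=\pi_0+c/\sqrt n$, so the feasible local
policies form the set $\Pi_n=\sqrt n(\Pi-\pi_0)$. Scaled regret is
\[
R_n(c,h)=nR(\pi_0+c/\sqrt n,\ \theta_0+h/\sqrt n).
\]
The local prior is $q_{n,K}(h)\propto q(\theta_0+h/\sqrt n)\1\{\|h\|\le K\}$,
and the Bayes regret of a design and policy is
\[
\Risk_{n,K}(\delta_n,c_n)=\int \E_h[R_n(c_n,h)]\,q_{n,K}(h)\,dh .
\]
The symbols $P_h$, $\E_h$, and $\overset{h}{\leadsto}$ denote probability,
expectation, and weak convergence under the local parameter $h$.

\begin{assumption}[Experiment]\label{as:experiment}\leavevmode
\begin{enumerate}
\item $n_2/n\to\rho\in(0,1)$.
\item There is a score $\psi(y\mid z,x)$ such that, as $t\to0$,
\[
\sup_{z,x}\int\Big(\sqrt{p_{\theta_0+t}}-\sqrt{p_{\theta_0}}
-\tfrac12t'\psi\sqrt{p_{\theta_0}}\Big)^2d\mu=o(\|t\|^2).
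\]
\item Under design $d$, $z_i=z(x_i,\nu_i;d)$ and
$y_i=y(z_i,x_i,\epsilon_i;\theta)$, with all $\nu_i$ and $\epsilon_i$
independent. Write $\psi_i$ for the resulting score of a first-wave unit and
$\psi_i(d)$ for that of a second-wave unit, and set
\[
A_{1,n}=n^{-1/2}\sum_{i\le n_1}\psi_i,\qquad
A_{2,n}(d)=n^{-1/2}\sum_{i>n_1}\psi_i(d).
\]
\item $\Delta$ is a compact subset of a Euclidean space, and $A_{2,n}(\cdot)$
is stochastically equicontinuous under $P_0$.
\item Under $P_0$, $\E_0[A_{1,n}A_{1,n}']\to I_1$, which is positive definite,
and $\E_0[A_{2,n}(d)A_{2,n}(d)']\to I_2(d)$ for each $d\in\Delta$.
\end{enumerate}
\end{assumption}

Higbee's Assumptions 1--5 imply these conditions, with $I_1=(1-\rho)J_1$ and
$I_2(d)=\rho J_2(d)$ in his notation. We use item~4 only through its
consequence that $A_{2,n}(d_n)-A_{2,n}(d)=o_{P_0}(1)$ for deterministic
$d_n\to d$.

Let $D$, $B$, $H$ be the values of $-\nabla_\pi W$, $-\nabla^2_{\pi\theta}W$,
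$-\nabla^2_{\pi\pi}W$ at $(\pi_0,\theta_0)$. Call constraint $j$ active if
$g_j(\pi_0)=0$. Under the next assumption there are unique multipliers
$\lambda_j\ge0$, zero for inactive constraints, with
$D+\sum_j\lambda_j\nabla g_j(\pi_0)=0$. Define
\begin{align*}
\bar H&=H+\textstyle\sum_j\lambda_j\nabla^2g_j(\pi_0),\\
\G&=\{c:\nabla g_j(\pi_0)'c\le0\text{ for active }j,\text{ with equality if }\lambda_j>0\}.
\end{align*}

\begin{assumption}[Policy problem]\label{as:program}\leavevmode
\begin{enumerate}
\item $W$ is continuous on $\Pi\times\Theta$ and $C^2$ near $(\pi_0,\theta_0)$.
Each $g_j$ is $C^2$ near $\pi_0$.
\item $\Pi$ is closed and convex, and $\pi_0$ is the only maximizer of
$W(\cdot,\theta_0)$ on $\Pi$. For some $\alpha<W(\pi_0,\theta_0)$ and all
$\theta$ near $\theta_0$, the sets $\{\pi\in\Pi:W(\pi,\theta)\ge\alpha\}$ are
nonempty and lie in one compact set.
\item The gradients of the active constraints at $\pi_0$ are linearly independent.
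\item For some $\kappa>0$, $c'\bar Hc\ge\kappa\|c\|^2$ on
$\operatorname{span}\G$ and $c'Hc\ge\kappa\|c\|^2$ on
$\operatorname{span}(\Pi-\Pi)$.
\end{enumerate}
\end{assumption}

This is Higbee's Assumption 6.

\subsection{Limit experiment}

The limiting objective, its value, and the limiting regret are
\[
r(c,b)=c'b+\tfrac12c'\bar Hc,\qquad V(b)=\min_{c\in\G}r(c,b),\qquad
R_\infty(c,b)=r(c,b)-V(b).
\]
The minimizer, which is unique by strong convexity, is denoted $\Gamma(b)$.

A \emph{rule} in the limit experiment observes $A_1\sim N(I_1h,I_1)$ and selects
$\delta=\delta(A_1,U)\in\Delta$. It then observes $A_2$, whose law given
$(A_1,U)$ is $N(I_2(\delta)h,I_2(\delta))$, and selects $c=c(A_1,A_2,U)\in\G$.
With $q_{\infty,K}$ the uniform density on $\{\|h\|\le K\}$, define
\[
\Risk_{\infty,K}(\delta,c)=\int\E_h[R_\infty(c,Bh)]\,q_{\infty,K}(h)\,dh,
\qquad
\Risk^{**}_{\infty,K}=\inf_{(\delta,c)}\Risk_{\infty,K}(\delta,c).
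\]
The infimum is finite, as the policy $c=0$ shows.

\subsection{Flat-prior comparison}

Put $J(d)=I_1+I_2(d)$ and $\Sigma(d)=I_1^{-1}-J(d)^{-1}$. The estimates of $h$
after the first and second waves are
\[
a=I_1^{-1}A_1,\qquad m=J(\delta)^{-1}(A_1+A_2).
\]
The limiting form of the design criterion is
\[
L(a,d)=\E_\xi\,V\big(B(a+\Sigma(d)^{1/2}\xi)\big).
\]
We call $(\delta,c)$ a \emph{flat-prior rule} if $\delta$ minimizes $L(a,\cdot)$
almost surely and $c=\Gamma(Bm)$. Our first result says that every such rule is
nearly Bayes for the truncated prior.

\begin{theorem}[Flat-prior comparison]\label{thm:flat}
Under Assumptions~\ref{as:experiment} and~\ref{as:program}, there is a constant
$C$, depending only on $\ell$, $\kappa$, $\|B\|$, and $\|I_1^{-1}\|$, such that
every flat-prior rule satisfies
\[
\Risk_{\infty,K}(\delta,c)\le\Risk^{**}_{\infty,K}+C/K\qquad\text{for all }K\ge1 .
\]
\end{theorem}

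The design need not depend continuously on $a$, and ties may be broken in any
way. This matters because a limit of the estimated designs may be randomized.

\subsection{Lower bound and optimality}

\begin{assumption}[Prior]\label{as:prior}
The density $q$ is positive and continuous near $\theta_0$.
\end{assumption}

This is Higbee's Assumption 7. It gives $q_{n,K}/q_{\infty,K}\to1$ uniformly on
the ball.

\begin{theorem}[Lower bound]\label{thm:lower}
Under Assumptions~\ref{as:experiment}--\ref{as:prior}, every sequence of designs
and policies satisfies
$\liminf_n\Risk_{n,K}(\delta_n,c_n)\ge\Risk^{**}_{\infty,K}$ for each
$K\in(0,\infty)$.
\end{theorem}

The last assumption is Higbee's Assumption 8. Let
$\hat c_n=\sqrt n(\hat\pi_n-\pi_0)$. Let $A^t_{1,n}$ and $A^t_{2,n}(d)$ be the
score sums with the score evaluated at $\theta_0+t/\sqrt n$.

\begin{assumption}[Plug-in estimates]\label{as:plugin}
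The following hold for every $K<\infty$.
\begin{enumerate}
\item $\sqrt n(\hat\theta_{1,n}-\theta_0)=O_{P_0}(1)$, and $\hat\theta_{1,n}$ is
interior, so it solves the first-wave score equation.
\item The score exists near $\theta_0$. Uniformly in $\|t\|\le K$ and $d\in\Delta$,
\[
A^t_{1,n}=A_{1,n}-I_1t+o_{P_0}(1),\qquad
A^t_{2,n}(d)=A_{2,n}(d)-I_2(d)t+o_{P_0}(1).
\]
\item $e_n:=\|\hat I_{1,n}-I_1\|+\sup_d\|\hat I_{2,n}(d)-I_2(d)\|=o_{P_0}(1)$.
\item $R_n(\hat c_n,h)$ is uniformly integrable when $h\sim q_{\infty,K}$ and the
data are drawn under $h$.
\end{enumerate}
\end{assumption}

\begin{theorem}[Asymptotic optimality]\label{thm:main}
Under Assumptions~\ref{as:experiment}--\ref{as:plugin}, with $C$ as in
Theorem~\ref{thm:flat},
\[
0\le\limsup_{n\to\infty}\big\{\Risk_{n,K}(\hat\delta_n,\hat c_n)-\Risk^{**}_{\infty,K}\big\}\le C/K
\qquad\text{for all }K\ge1 .
\]
In particular,
\[
\lim_{K\to\infty}\limsup_{n\to\infty}
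\big\{\Risk_{n,K}(\hat\delta_n,\hat c_n)-\Risk^{**}_{\infty,K}\big\}=0 .
\]
\end{theorem}

The second display is the main theorem of \citet{higbee}.

\section{Application to a normal mean}
\label{sec:example}

The rate $1/K$ is sharp even without a design choice. Let
$y_i\sim N(\theta,1)$, $\Pi=\R$, and $W(\pi,\theta)=-\frac12(\pi-\theta)^2$, with
$\Delta$ a single point and $q$ a normal density. The policy $\hat\pi_n$ is a
convex combination of the two wave means, with weights tending to $1-\rho$ and
$\rho$. All assumptions hold, and the Bayes regret of the method tends to
$\frac12\E(m-h)^2$, where $m\sim N(h,1)$ is sufficient for $h$.

Let $\Phi$ and $\varphi$ be the standard normal distribution function and
density. Under $q_{\infty,K}$, the estimate $m$ has density
$f(x)=[\Phi(x+K)-\Phi(x-K)]/(2K)$. Differentiating under the integral gives the
familiar formula $\E[h\mid m]=m+f'(m)/f(m)$; see \citet{brown}. For $K\ge1$ and
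$x\in[K,K+1]$ we have $f(x)\le1/(2K)$ and
$|f'(x)|\ge[\varphi(1)-\varphi(2)]/(2K)$. The optimality gap is therefore
\[
\tfrac12\E\big(m-\E[h\mid m]\big)^2=\frac12\int\frac{f'(x)^2}{f(x)}\,dx
\ge\frac{[\varphi(1)-\varphi(2)]^2}{4K}.
\]

\appendix

\section{Proof of Theorem~\ref{thm:flat}}

Let $v=\Gamma(b)-\Gamma(\tilde b)$. Since $\Gamma(b)$ minimizes the strongly
convex function $r(\cdot,b)$ on the convex set $\G$,
\begin{equation}\label{eq:quadratic}
0\le R_\infty(\Gamma(b),\tilde b)
=r(\Gamma(b),b)-r(\Gamma(\tilde b),b)+v'(\tilde b-b)
\le-\frac\kappa2\|v\|^2+\|v\|\,\|\tilde b-b\|\le\frac{\|\tilde b-b\|^2}{2\kappa}.
\end{equation}
This also shows that $\Gamma$ is Lipschitz. Hence $V$ is continuous, and taking
$b=0$ gives $|V(\tilde b)|\le\|\tilde b\|^2/(2\kappa)$.

\begin{proof}[Proof of Theorem~\ref{thm:flat}]
We first condition on the first-wave estimate. For fixed $(a,d)$, let $\E_{a,d}$
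be expectation under
\[
A_1=I_1a,\qquad h\sim N(a,I_1^{-1}),\qquad A_2\mid h\sim N(I_2(d)h,I_2(d)).
\]
For a $\G$-valued function $c$ of $A_2$, put
$F(a,d,c)=\E_{a,d}[\1\{\|h\|\le K\}R_\infty(c,Bh)]$. Under $P_h$ the estimate $a$
is $N(h,I_1^{-1})$, and this density is symmetric in $a$ and $h$. Tonelli's
theorem therefore gives, for every rule,
\begin{equation}\label{eq:tonelli}
\Risk_{\infty,K}(\delta,c)=\frac1{v_K}\int_0^1\!\!\int_{\R^\ell}
F\big(a,\ \delta(I_1a,u),\ c(I_1a,\cdot,u)\big)\,da\,du,
\end{equation}
where $v_K$ is the volume of the ball of radius $K$.

The likelihood of $A_2$ is proportional to $\exp(h'A_2-\frac12h'I_2(d)h)$, even
when $I_2(d)$ is singular. So under $\E_{a,d}$ we have
$h\mid A_2\sim N(m,J(d)^{-1})$ and $m\sim N(a,\Sigma(d))$. Write
$c^\flat=\Gamma(Bm)$. Since $r$ is affine in its second argument,
\[
\bar L(a,d):=\E_{a,d}R_\infty(c^\flat,Bh)=L(a,d)-\E_{a,d}V(Bh).
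\]
The last term does not depend on $d$. Thus $\bar L(a,\cdot)$ and $L(a,\cdot)$
have the same minimizers.

Now set
\[
Z=\|m-a\|+\|h-m\|,\qquad \tau=\big|\,\|a\|-K\,\big|,\qquad S=\{Z<\tau\}.
\]
The event $S$ has three properties.
\begin{enumerate}
\item[(i)] On $S$ we have $\|h-a\|<\tau$, so $\1\{\|h\|\le K\}=\1\{\|a\|\le K\}$.
\item[(ii)] Given $A_2$, the event $S$ confines $h$ to a ball centered at $m$,
possibly empty. By symmetry $\E_{a,d}[\1_S(h-m)\mid A_2]=0$. Hence for every
policy $c$,
\[
\E_{a,d}\big[\1_S\{R_\infty(c,Bh)-R_\infty(c^\flat,Bh)\}\mid A_2\big]
=\E_{a,d}[\1_S\mid A_2]\,\{r(c,Bm)-V(Bm)\}\ge0 .
\]
\item[(iii)] Both $m-a$ and $h-m$ are centered Gaussian with covariance at most
$I_1^{-1}$, so each moment of $Z$ is bounded uniformly in $(a,d)$. By
\eqref{eq:quadratic},
\[
\E_{a,d}[\1_{S^c}R_\infty(c^\flat,Bh)]
\le\frac{\|B\|^2}{2\kappa}\,\frac{\E_{a,d}[Z^2(1+Z)^{\ell+1}]}{(1+\tau)^{\ell+1}}
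\le\frac{C_0}{(1+\tau)^{\ell+1}}=:\varepsilon(a),
\]
where $C_0$ depends only on $\ell$, $\kappa$, $\|B\|$, and $\|I_1^{-1}\|$.
\end{enumerate}
For any policy, we may discard the nonnegative regret on $S^c$ and then apply
(i), (ii), and (iii). For $c^\flat$, we apply (i) on $S$ and (iii) on $S^c$.
The results are
\begin{align*}
F(a,d,c)&\ge\1\{\|a\|\le K\}\,\bar L(a,d)-\varepsilon(a),\\
F(a,d,c^\flat)&\le\1\{\|a\|\le K\}\,\bar L(a,d)+\varepsilon(a).
\end{align*}
So if $d^\flat$ minimizes $L(a,\cdot)$, then
$F(a,d^\flat,c^\flat)\le F(a,d,c)+2\varepsilon(a)$ for all $d$ and $c$. A
flat-prior rule selects such a $d^\flat$ for almost every $(a,u)$. By
\eqref{eq:tonelli}, its regret exceeds that of any other rule by at most
\[
\frac2{v_K}\int\varepsilon(a)\,da
=\frac{2C_0\ell}{K^\ell}\int_0^\infty\frac{s^{\ell-1}\,ds}{(1+|s-K|)^{\ell+1}}
\le\frac{4C_0\ell}{K}.
\]
The last step uses $s\le K(1+|s-K|)$ for $K\ge1$.
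\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}

Let $\bar\R^k=\R^k\cup\{\infty\}$ be the one-point compactification, which we
identify with a sphere. From now on $r(c,b)=R_\infty(c,b)=+\infty$ when
$c\in\bar\R^k\setminus\G$. All statements about sequences also apply along
subsequences.

\begin{lemma}\label{lem:program}
Suppose Assumption~\ref{as:program} holds.
\begin{enumerate}
\item If $c_n\in\Pi_n$ and $c_n\to c\in\bar\R^k$, then
$\liminf_nR_n(c_n,h)\ge R_\infty(c,Bh)$ for every $h$.
\item If $h_n\to h$ and $c_n\in\Pi_n$ has $R_n(c_n,h_n)=0$, then
$c_n\to\Gamma(Bh)$.
\item If $H_n\to H$ and $b_n\to b$, then
\[
\min_{c\in\Pi_n}\big\{\sqrt nD'c+\tfrac12c'H_nc+c'b_n\big\}\to V(b),
\]
and the minimizers $c_n$ satisfy $R_n(c_n,h)\to R_\infty(\Gamma(b),Bh)$ for
every $h$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $f_n$ be either the quadratic in item~3 or the welfare loss
\[
w_n(c)=n\big[W(\pi_0,\theta_n)-W(\pi_0+c/\sqrt n,\theta_n)\big],
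\qquad \theta_n=\theta_0+h_n/\sqrt n,\quad h_n\to h .
\]
In the second case put $b=Bh$. For large $n$, $f_n$ attains its minimum on
$\Pi_n$, by strong convexity in the first case and by the level-set condition
in the second. For $c_n\in\Pi_n$, write $\pi_n=\pi_0+c_n/\sqrt n$. Then
\begin{equation}\label{eq:taylor}
f_n(c_n)=\sqrt nD'c_n+\tfrac12c_n'Hc_n+c_n'b+o(1+\|c_n\|^2).
\end{equation}
This always holds for the quadratic. For $w_n$ it holds by Taylor's theorem
whenever $\pi_n\to\pi_0$.

We claim that $c_n$ is bounded whenever $f_n(c_n)$ is bounded above. For $w_n$,
such a bound gives $W(\pi_n,\theta_n)\ge W(\pi_0,\theta_0)-o(1)$. So $\pi_n$
eventually stays in a compact set, and its cluster points maximize
$W(\cdot,\theta_0)$ on $\Pi$. Hence $\pi_n\to\pi_0$, and \eqref{eq:taylor}
applies in both cases. We have $D'c_n\ge0$ because $\pi_0$ is optimal and $\Pi$
is convex, and we have $c_n'Hc_n\ge\kappa\|c_n\|^2$. The claim follows.

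Define the slack
$\sigma_n(c)=-n\sum_j\lambda_jg_j(\pi_0+c/\sqrt n)$, a sum of nonnegative terms
on $\Pi_n$. For bounded $c_n$, expanding the $g_j$ gives
$\sigma_n(c_n)=\sqrt nD'c_n-\frac12c_n'(\bar H-H)c_n+o(1)$. Therefore
\begin{equation}\label{eq:slack}
f_n(c_n)=\sigma_n(c_n)+c_n'b+\tfrac12c_n'\bar Hc_n+o(1).
\end{equation}
Suppose $c_n\to c\in\bar\R^k$ and $f_n(c_n)$ is bounded above. Then $c$ is finite
and $\sigma_n(c_n)$ is bounded. For active $j$ we have
$\nabla g_j(\pi_0)'c=\lim\sqrt ng_j(\pi_n)\le0$. If $\lambda_j>0$, this limit is
zero because $ng_j(\pi_n)$ is bounded. So $c\in\G$. Applying this and
\eqref{eq:slack} along a subsequence that attains the $\liminf$, we find
\begin{equation}\label{eq:liminf}
\liminf_nf_n(c_n)\ge r(c,b)\qquad\text{whenever }c_n\to c\in\bar\R^k .
\end{equation}

For the matching upper bound, append linear functions of $\pi-\pi_0$ to the
active $g_j$ to form a map $G$ into $\R^k$ with $G(\pi_0)=0$ and invertible
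Jacobian $\nabla G(\pi_0)$. By the inverse function theorem we may define
$\tilde\pi_n=G^{-1}(\nabla G(\pi_0)\Gamma(b)/\sqrt n)$ for large $n$. Then
$\tilde c_n=\sqrt n(\tilde\pi_n-\pi_0)\to\Gamma(b)$, and
$g_j(\tilde\pi_n)=\nabla g_j(\pi_0)'\Gamma(b)/\sqrt n$ for active $j$. So
$\tilde c_n$ is eventually feasible with zero slack, and \eqref{eq:slack} gives
$f_n(\tilde c_n)\to V(b)$.

By \eqref{eq:liminf}, every cluster point $c\in\bar\R^k$ of minimizers $c_n$ of
$f_n$ now satisfies $r(c,b)\le V(b)$, so it equals $\Gamma(b)$. With
\eqref{eq:slack} this yields
\begin{equation}\label{eq:argmin}
c_n\to\Gamma(b),\qquad \min_{\Pi_n}f_n\to V(b),\qquad \sigma_n(c_n)\to0 .
\end{equation}
Since $R_n(\cdot,h_n)=w_n-\min_{\Pi_n}w_n$, items 1 and 2 follow from
\eqref{eq:liminf} and \eqref{eq:argmin}. So does the first part of item~3. For
the second part, apply \eqref{eq:slack} to $w_n$ at the minimizers of the
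quadratic, which gives $w_n(c_n)\to r(\Gamma(b),Bh)$.
\end{proof}

The next proof uses Le Cam's first and third lemmas in the following form
\citep[Lemma 6.4 and Theorem 6.6]{vdv}. Suppose
$(X_n,dQ_n/dP_n)\leadsto(X,Y)$ under $P_n$ and $\E Y=1$. Then $Q_n$ is contiguous
to $P_n$, and under $Q_n$ the law of $X_n$ converges to $\E[\1\{X\in\cdot\}Y]$.

\begin{lemma}\label{lem:limit}
Suppose Assumption~\ref{as:experiment} holds. Then $I_2(\cdot)$ is continuous.
For any designs and policies $(\delta_n,c_n)$, the laws under each $h$ are
contiguous to those under $0$. Moreover, every subsequence has a further
subsequence along which
\[
\big(A_{1,n},\delta_n,A_{2,n}(\delta_n),c_n\big)\overset{h}{\leadsto}(A_1,\delta,A_2,c)
\qquad\text{for all }h,
\]
where $(\delta,c)$ is a rule in the limit experiment with $c$ allowed to take
values in $\bar\R^k$.
\end{lemma}

\begin{proof}
We work under $P_0$ and begin with deterministic designs $d_n$. Let
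$\Lambda^h_{1,n}$ and $\Lambda^h_{2,n}(d)$ be the log-likelihood ratios of $h$
against $0$ in the two waves. For $i>n_1$ put
\[
s_i=h'\psi_i(d_n)/\sqrt n,\qquad
t_i^\pm=2\Big(\sqrt{p_{\theta_0\pm h/\sqrt n}/p_{\theta_0}}\,(y_i\mid z_i,x_i)-1\Big).
\]
By Assumption~\ref{as:experiment}(2), the score has mean zero given $(z,x)$
\citep[Theorem 7.2]{vdv}. Its conditional second moment is uniformly bounded,
since square roots of densities have unit norm. The same assumption gives
$\sum_i\E(t_i^\pm\mp s_i)^2\to0$. Because $t_i^\pm\ge-2$,
\[
s_i^2\1\{|s_i|>4\}\le4(t_i^+-s_i)^2+4(t_i^-+s_i)^2 .
\]
As $h$ can be rescaled, the $s_i$ satisfy the Lindeberg condition.

Take any subsequence along which the bounded covariance matrices
$I_{2,n}(d_n):=\E[A_{2,n}(d_n)A_{2,n}(d_n)']$ converge, say to $I$. The Lindeberg
condition gives $A_{2,n}(d_n)\leadsto N(0,I)$. By truncation it also gives
$\max_i|s_i|\to0$ and $\sum_is_i^2\to h'Ih$ in probability, and these two limits
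carry over to $t_i^+$. Further, $\operatorname{Var}\sum_i(t_i^+-s_i)\to0$ and
\[
\sum_i\E t_i^+=-\sum_i\E\int\Big(\sqrt{p_{\theta_0+h/\sqrt n}}-\sqrt{p_{\theta_0}}\Big)^2d\mu
\to-\tfrac14h'Ih .
\]
Expanding $\Lambda^h_{2,n}(d_n)=2\sum_i\log(1+t_i^+/2)$ therefore yields
\[
\Lambda^h_{2,n}(d_n)=\sum_it_i^+-\tfrac14\sum_i(t_i^+)^2+o_{P_0}(1)
=h'A_{2,n}(d_n)-\tfrac12h'Ih+o_{P_0}(1).
\]
The same argument gives $A_{1,n}\leadsto N(0,I_1)$ and
$\Lambda^h_{1,n}=h'A_{1,n}-\frac12h'I_1h+o_{P_0}(1)$.

If $d_n\to d$, then $A_{2,n}(d_n)$ and $A_{2,n}(d)$ have the same weak limit by
equicontinuity, so $I=I_2(d)$. Thus $I_{2,n}(d_n)\to I_2(d)$ whenever $d_n\to d$,
which implies that $I_2$ is continuous. Since $\Delta$ is compact, we conclude
that for each $v\in\R^\ell$ and $\eta>0$, uniformly in $d\in\Delta$,
\begin{equation}\label{eq:uniform}
\E e^{\mathrm iv'A_{2,n}(d)}\to e^{-v'I_2(d)v/2},\qquad
P_0\Big(\big|\Lambda^h_{2,n}(d)-h'A_{2,n}(d)+\tfrac12h'I_2(d)h\big|>\eta\Big)\to0 .
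\end{equation}

We turn to adaptive designs. Given $(\mathcal D_{1,n},U)$, the design $\delta_n$
is a constant and the second wave has its fixed-design law. So
$A_{2,n}(\delta_n)$ has bounded second moments. The vector in the lemma is then
tight, and along a subsequence it converges under $P_0$ to some
$(A_1,\delta,A_2,c)$. For bounded continuous $f$, conditioning and
\eqref{eq:uniform} give
\[
\E\big[f(A_1,\delta)e^{\mathrm iv'A_2}\big]=\E\big[f(A_1,\delta)e^{-v'I_2(\delta)v/2}\big].
\]
Hence $A_2\mid(A_1,\delta)\sim N(0,I_2(\delta))$.

The conditional laws of $\delta$ given $A_1$, and of $c$ given
$(A_1,\delta,A_2)$, define a rule in the limit experiment. Indeed, each can be
realized as a measurable function of the conditioning variables and an
independent uniform variable \citep[Lemma 3.22]{kallenberg}, and two such
variables can be built from $U$. Under this rule, the law of
$(A_1,\delta,A_2,c)$ at $h$ has density
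\[
Y_h=\exp\big\{h'(A_1+A_2)-\tfrac12h'J(\delta)h\big\}
\]
with respect to its law at $0$. In particular $\E Y_h=1$.

The laws of $U$ and of the treatment assignments cancel from the finite-sample
likelihood ratio, which is therefore
$\exp\{\Lambda^h_{1,n}+\Lambda^h_{2,n}(\delta_n)\}$. By conditioning and
\eqref{eq:uniform}, it converges to $Y_h$ jointly with the vector in the lemma.
Le Cam's lemmas now give contiguity and convergence under every $h$ along our
subsequence. Contiguity holds for the full sequence because the initial
subsequence was arbitrary.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take a subsequence attaining the $\liminf$, and refine it by
Lemma~\ref{lem:limit}. For each $h$, Skorokhod's representation, item~1 of
Lemma~\ref{lem:program}, and Fatou's lemma give
$\liminf_n\E_hR_n(c_n,h)\ge\E_hR_\infty(c,Bh)$. A second use of Fatou's lemma, in
$h$, gives
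$\liminf_n\Risk_{n,K}(\delta_n,c_n)\ge\Risk_{\infty,K}(\delta,c)$. Replacing $c$
by $0$ wherever $c\notin\G$ cannot increase the right side. It is therefore at
least $\Risk^{**}_{\infty,K}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}

We show that the method converges along subsequences to flat-prior rules.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $a_n=\sqrt n(\hat\theta_{1,n}-\theta_0)$ and
$m_n=\sqrt n(\hat\theta_n-\theta_0)$. Evaluating Assumption~\ref{as:plugin}(2) at
the tight sequence $t=a_n$ gives
\[
0=A_{1,n}-I_1a_n+o_{P_0}(1),\qquad
m_n=a_n+\hat J_n(\hat\delta_n)^{-1}
\big[A_{2,n}(\hat\delta_n)-I_2(\hat\delta_n)a_n+o_{P_0}(1)\big].
\]
Since $e_n=o_{P_0}(1)$, it follows that
\begin{equation}\label{eq:linear}
a_n=I_1^{-1}A_{1,n}+o_{P_0}(1),\qquad
m_n=J(\hat\delta_n)^{-1}\big(A_{1,n}+A_{2,n}(\hat\delta_n)\big)+o_{P_0}(1).
\end{equation}

We next claim that, for each $h$, in $P_0$-probability,
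\begin{equation}\label{eq:claim}
L(a_n,\hat\delta_n)-\min_{d\in\Delta}L(a_n,d)\to0,\qquad
R_n(\hat c_n,h)-R_\infty(\Gamma(Bm_n),Bh)\to0 .
\end{equation}
Note that $L$ is continuous by dominated convergence, and hence so is
$\min_dL(\cdot,d)$. If \eqref{eq:claim} failed, tightness would let us pick
realized datasets, for infinitely many $n$, with $(a_n,m_n)$ bounded,
$e_n\to0$, and one of the two errors bounded away from zero. So it suffices to
prove \eqref{eq:claim} along a deterministic sequence of datasets with $e_n\to0$
and $(a_n,m_n,\hat\delta_n)\to(a^*,m^*,d^*)$.

Along such a sequence, $\hat c_{1,n}=\sqrt n(\hat\pi_{1,n}-\pi_0)$ converges by
item~2 of Lemma~\ref{lem:program}. Thus $\hat H_n\to H$ and $\hat B_n\to B$, and
a first-order expansion of $\nabla_\pi W$ gives
\[
b_n:=\sqrt n(\hat D_n-D)-\hat H_n\hat c_{1,n}\to Ba^* .
\]
Multiplying out, $n\hat R_n(\pi_0+c/\sqrt n,\ \hat\theta_{1,n}+t/\sqrt n)$ equals
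\[
\sqrt nD'c+\tfrac12c'\hat H_nc+c'(b_n+\hat B_nt)
\]
plus terms that are free of $c$ and affine in $t$. Those terms do not affect the
policy. They do not affect the design either, because $\E\xi=0$. Define
\[
V_n(b)=\min_{c\in\Pi_n}\big\{\sqrt nD'c+\tfrac12c'\hat H_nc+c'b\big\},\qquad
L_n(d)=\E_\xi V_n\big(b_n+\hat B_n\hat\Sigma_n(d)^{1/2}\xi\big).
\]
Then $\hat\delta_n$ minimizes $L_n$, and $\hat c_n$ attains
$V_n(b_n+\hat B_n(m_n-a_n))$. This last argument of $V_n$ tends to $Bm^*$, so
item~3 of Lemma~\ref{lem:program} gives the second part of \eqref{eq:claim}.

For large $n$ and $c\in\Pi_n$ we have $D'c\ge0$ and
$c'\hat H_nc\ge\frac\kappa2\|c\|^2$. As $0\in\Pi_n$, it follows that
$-\|b\|^2/\kappa\le V_n(b)\le0$. Item~3 of Lemma~\ref{lem:program} and dominated
convergence then give $L_n(d_n)\to L(a^*,d)$ whenever $d_n\to d$. So for every
$d\in\Delta$,
\[
L(a^*,d^*)=\lim_nL_n(\hat\delta_n)\le\lim_nL_n(d)=L(a^*,d),
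\]
which proves the first part of \eqref{eq:claim}.

Finally, fix $K\ge1$. Take a subsequence attaining
$\limsup_n\Risk_{n,K}(\hat\delta_n,\hat c_n)$, refine it by
Lemma~\ref{lem:limit}, and let $\delta$ be the limiting design. By contiguity,
\eqref{eq:linear} and \eqref{eq:claim} hold under every $P_h$. The continuous
mapping theorem shows that $\delta$ minimizes $L(a,\cdot)$ almost surely, and
that
\[
R_n(\hat c_n,h)\overset{h}{\leadsto}R_\infty(\Gamma(Bm),Bh).
\]
Integrating bounded test functions over $h$ shows that this weak convergence
persists when $h\sim q_{\infty,K}$. Uniform integrability and the uniform limit
$q_{n,K}/q_{\infty,K}\to1$ then give
\[
\limsup_n\Risk_{n,K}(\hat\delta_n,\hat c_n)=\Risk_{\infty,K}\big(\delta,\Gamma(Bm)\big).
\]
The right side is the regret of a flat-prior rule. It is at least
$\Risk^{**}_{\infty,K}$ by definition, and at most $\Risk^{**}_{\infty,K}+C/K$ by
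Theorem~\ref{thm:flat}.
\end{proof}

\end{document}
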